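\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\lS}{\underline{\mathcal{S}}}
\newcommand{\uS}{\overline{\mathcal{S}}}
\newcommand{\lJ}{\underline{J}}
\newcommand{\uJ}{\overline{J}}
\newcommand{\Al}{\mathcal{A}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Enab}{Enab}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Exact Controllers via Approximate Bisimulation]
{Exact Safety and Reachability Controllers at Almost Every Margin for Contracting Switched Systems via Approximate Bisimulation}
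\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Girard showed that an approximately bisimilar abstraction of precision $\varepsilon$ gives lower and upper bounds on the maximal safety controller and on the time-optimal value function. We show when a finite lookahead makes these bounds coincide. The system is assumed to be driven by finitely many maps and to forget its initial state exponentially fast, and the specification is contracted or expanded by a real margin. For every margin outside a compact set of Hausdorff dimension zero, any sufficiently precise abstraction and a finite lookahead give exactly the maximal safety controller, or a time-optimal controller, at all states. With a lookahead of order $\log(1/\varepsilon)$, the margins where exactness fails have measure at most of the order of a power of $\varepsilon$. For safety we determine the critical exponent of this procedure: it is $\exp(-\log m/\log(1/\lambda))$ for $m$ maps and forgetting rate $\lambda$. The results apply to sampled, exponentially incrementally stable switched systems with bounded safe sets.
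\end{abstract}

\maketitle

\section{Introduction}

Maximal safety controllers and time-optimal value functions are fixed points of monotone operators. On a continuous state space the corresponding iterations may run forever, which is one reason for carrying out synthesis on a discrete abstraction~\cite{Tabuada}. Girard~\cite{Girard} analyzed this approach for approximately bisimilar abstractions~\cite{GP}. From an abstraction of precision $\varepsilon$, he obtained static controllers that bound the maximal safety controller from below and from above. They lie between the maximal controllers for the safe set contracted and expanded by $2\varepsilon$. He proved a similar enclosure for the time-optimal value function. These bounds converge if the solution depends continuously on the specification. No rate is given, and for a positive $\varepsilon$ a gap generally remains.

In this paper we close the gap. We apply $N$ steps of the concrete fixed point operator to the bounds supplied by the abstraction. The resulting controller is still static, and it is evaluated by simulating the system $N$ steps ahead. For arbitrary transition systems this can only improve Girard's guarantees. Our main results concern systems that are driven by $m$ maps, selected by the controller or by a disturbance, and that forget their initial state at an exponential rate $\lambda$. We let the specification depend on a margin $c\in[-1,1]$ and prove the following.
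\begin{itemize}
\item If $c$ is outside a compact set of Hausdorff dimension zero, the lower and upper bounds are equal at every state once $\varepsilon$ is small enough and $N$ is large enough. For such $c$ the classical iterations also terminate on the concrete system (Theorems~\ref{th:safe} and~\ref{th:reach}).
\item For safety, with $N$ of order $\log(1/\varepsilon)$, the bounds are equal for all margins outside a set of measure $O(\varepsilon^\gamma)$, for every positive
$$\gamma<\gamma^*=\exp\Big(-\frac{\log m}{\log(1/\lambda)}\Big).$$
The same holds for reachability with a smaller explicit exponent.
\item For safety, no exponent larger than $\gamma^*$ is valid for this procedure, however long the lookahead (Theorem~\ref{th:sharp}).
\end{itemize}
The dynamics need not be generic, and no robustness or regularity of the safe set is assumed. The idea is that a surviving gap produces a long trajectory made of states that the abstraction cannot classify. Any $k$ consecutive inputs of that trajectory reveal the margin up to $O(\varepsilon+\lambda^k)$. An entropy estimate shows that only few margins can be encoded so redundantly.

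Later work has extended Girard's enclosure mainly through convergence and completeness results. Reissig and Rungger~\cite{RR} prove convergence of abstract value functions without continuity assumptions. Liu~\cite{Liu} and Li and Liu~\cite{LL} obtain controllers whenever the problem is robustly solvable. Saoud et al.~\cite{Saoud} construct pairs of abstractions of monotone systems with a tunable gap. These results do not need incremental stability, but they do not recover the exact solution on the whole state space. Exact results are known for stable linear systems without control~\cite{GT}, for stable systems with uncontrolled switching~\cite{ASJ}, and for stable switched linear systems whose modes share an equilibrium~\cite{Gol}. There the attractor is kept away from the boundary of the specification. In our setting the boundary may cut through the attractor, so that the controller may have to act forever. To our knowledge, neither exactness for almost every margin nor a bound on the lookahead was known in this case.

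We use several earlier ideas. Enlarging an invariant set by predecessor steps goes back at least to~\cite{GC}, and lookahead is a standard tool of dynamic programming~\cite{Bertsekas}. Specifications indexed by a distance to the safe set appear in~\cite{GE}, and abstractions built on input words in~\cite{LGG}. Our entropy estimate adapts the converse bounds for priority encoding~\cite{PET} and harmonic broadcasting~\cite{ES}, in the sliding-window form of~\cite{JML}. The example proving sharpness uses the broadcasting scheme of~\cite{JT}. Exceptional sets of dimension zero also occur in a different problem, the asymptotic periodicity of piecewise affine contractions of an interval~\cite{Gaivao}.

\section{Preliminaries}

We work in the framework of~\cite{Girard}. Logarithms are natural, and $|\cdot|$ applied to a subset of $\R$ is its outer Lebesgue measure.

\begin{definition}
A \emph{transition system} $T=(Q,L,\delta,O,H)$ has states $Q$, actions $L$, successor sets $\delta(q,l)\subseteq Q$, a metric space of observations $(O,d)$ and an output map $H:Q\to O$.
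\end{definition}

We write $\Enab(q)=\{l:\delta(q,l)\ne\emptyset\}$, and call $T$ \emph{non-blocking} if this set is never empty. A \emph{trajectory} of length $N$ is a sequence $q_0,\dots,q_N$ in which each state is a successor of the previous one under some action. A \emph{controller} is a map $\St$ with $\St(q)\subseteq\Enab(q)$ for all $q$. Its domain is $\dom\St=\{q:\St(q)\neq\emptyset\}$, and $\St\preceq\St'$ means $\St(q)\subseteq\St'(q)$ for all $q$.

\begin{definition}[\cite{GP}]
Let $T_i=(Q_i,L,\delta_i,O,H_i)$, $i=1,2$. A set $R\subseteq Q_1\times Q_2$ is an \emph{$\varepsilon$-approximate bisimulation relation} if, whenever $(q_1,q_2)\in R$, we have $d(H_1(q_1),H_2(q_2))\le\varepsilon$ and, for each $l\in L$, every $l$-successor of either state is related to some $l$-successor of the other. We write $T_1\sim_\varepsilon T_2$ if such a relation is given in which every state of both systems occurs.
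\end{definition}

We put $R(q_1)=\{q_2:(q_1,q_2)\in R\}$. Related states have the same enabled actions. For $O'\subseteq O$ and $\varphi\ge0$, the \emph{expansion} $E_\varphi(O')$ is the union of the closed $\varphi$-balls centered in $O'$. The \emph{contraction} $C_\varphi(O')$ is the set of points whose closed $\varphi$-ball lies in $O'$. By the triangle inequality, each set in the list
\begin{equation}\label{eq:list}
C_{2\varepsilon}(O'),\quad C_\varepsilon(O'),\quad O',\quad E_\varepsilon(O'),\quad E_{2\varepsilon}(O')
\end{equation}
contains the $\varepsilon$-expansion of the preceding one.

\begin{definition}
A \emph{graded specification} is a family $(O^c)_{c\in\R}$ of subsets of $O$ such that $E_\varphi(O^c)\subseteq O^{c-\varphi}$ for all $c\in\R$ and $\varphi\ge0$. We call $c$ the \emph{margin}.
\end{definition}

Such a family is nonincreasing and satisfies $O^{c+\varphi}\subseteq C_\varphi(O^c)$. Every subset $O'$ of a normed space defines one, by $O^c=C_c(O')$ for $c\ge0$ and $O^c=E_{-c}(O')$ for $c\le0$. The superlevel sets of a $1$-Lipschitz function are another example.

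Our exactness results need the following property.

\begin{definition}\label{def:forget}
Let $m\ge2$, $\kappa>0$ and $0<\lambda<1$. The system $T_1$ is \emph{$(m,\kappa,\lambda)$-forgetful on $B\subseteq Q_1$} if there are an alphabet $\Al$ of $m$ letters, partitioned into nonempty sets $\Al_l$ ($l\in L$), and maps $f_a:Q_1\to Q_1$ ($a\in\Al$) such that:
\begin{itemize}
\item $\delta_1(q,l)=\{f_a(q):a\in\Al_l\}$ for all $q,l$, and $f_a(B)\subseteq B$ for all $a$;
\item for all $k\ge0$ and $w\in\Al^k$, we have $\diam H_1(B_w)\le\kappa\lambda^k$, where $B_w=f_w(B)$ and $f_w=f_{w_k}\circ\dots\circ f_{w_1}$.
\end{itemize}
We then set $\theta=\log(1/\lambda)$ and $\gamma^*=\exp(-\log m/\theta)$.
\end{definition}

The controller chooses $l$, and a disturbance chooses a letter of $\Al_l$. For $w\in\Al^k$ and $a\in\Al$, let $w\cdot a$ be the word formed by the last $k$ letters of $wa$. Then $f_a(B_w)\subseteq B_{w\cdot a}$. Hence
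$$R_k=\bigcup_{w\in\Al^k}B_w\times B_w$$
is a $\kappa\lambda^k$-approximate bisimulation relation between $T_1$ and itself.

\section{Trajectories Confined to a Band}

This section contains the estimate used for both classes of specifications. Throughout, $T_1$ is $(m,\kappa,\lambda)$-forgetful on $B$.

\begin{definition}
A \emph{graded family} $X=(X^c)_{c\in\R}$ is a nonincreasing family of subsets of $B$ such that $q\in X^c$ and $(q,q')\in R_k$ imply $q'\in X^{c-\kappa\lambda^k}$. Given graded families $X_0,\dots,X_N$ and $\eta>0$, let $\Gamma(\eta;X_0,\dots,X_N)$ be the set of $c\in[-1,1]$ for which some trajectory satisfies
\begin{equation}\label{eq:band}
q_t\in X_t^{c-\eta}\setminus X_t^{c+\eta},\qquad t=0,\dots,N.
\end{equation}
If all $X_t$ equal $X$, we denote this set by $\Gamma_X(\eta,N)$. Finally, $\Gamma_X=\bigcap_{\eta>0,\,N\in\N}\Gamma_X(\eta,N)$.
\end{definition}

The set $\Gamma_X(\eta,N)$ shrinks when $\eta$ decreases or $N$ increases. Below, $\Ent$ is Shannon entropy and dyadic intervals are half-open.

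\begin{lemma}\label{lem:entropy}
Let $Y$ be a random variable taking finitely many values, all in $\Gamma(\eta;X_0,\dots,X_N)$. Let $1\le k_1<\dots<k_r\le N$ be integers, and let $\ell_i$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $2\eta+\kappa\lambda^{k_i}$. Let $Y_i$ be the dyadic interval of length $\ell_i$ containing $Y$, and put $h_i=\Ent(Y_i)$, $h_0=0$. Then
\begin{equation}\label{eq:entropy}
\sum_{i=1}^r\frac{h_i-h_{i-1}-\log2}{k_i}\le\log m+\frac{h_r}{N}.
\end{equation}
\end{lemma}

\begin{proof}
For each value $c$ of $Y$, choose a trajectory satisfying~\eqref{eq:band} and letters $w_1(c),\dots,w_N(c)$ with $q_t=f_{w_t(c)}(q_{t-1})$. Suppose that the words of $c$ and $c'$ agree at positions $t-k+1,\dots,t$. The corresponding states satisfy $(q_t,q_t')\in R_k$. Thus $q_t'\in X_t^{c-\eta-\kappa\lambda^k}$, whereas $q_t'\notin X_t^{c'+\eta}$. This forces $c-\eta-\kappa\lambda^k<c'+\eta$, and by symmetry
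\begin{equation}\label{eq:window}
|c-c'|\le2\eta+\kappa\lambda^k.
\end{equation}

Consider the random letters $w_t=w_t(Y)$. Add the symbol $w_0=Y_r$ and read indices modulo $N+1$. Let $Z_{t,k}=(w_{t-k+1},\dots,w_t)$, let $Y_0$ be constant, and define
$$u_i(k)=\frac1{N+1}\sum_{t=0}^N\Ent(Z_{t,k}\mid Y_i),\qquad 0\le k\le N.$$
The increment $u_i(k+1)-u_i(k)$ is the average of $\Ent(w_t\mid Z_{t-1,k},Y_i)$ over $t$, so it is nonincreasing in $k$. Since $u_i(0)=0$, the ratio $u_i(k)/k$ is nonincreasing too.

If the window $Z_{t,k_i}$ contains position $0$, it determines $Y_i$. Otherwise, by~\eqref{eq:window}, it confines $Y$ to a set of diameter at most $\ell_i$, which leaves at most two values for $Y_i$. In both cases $\Ent(Y_i\mid Z_{t,k_i})\le\log2$. As $Y_{i-1}$ is a function of $Y_i$,
\begin{align*}
\Ent(Z_{t,k_i}\mid Y_{i-1})-\Ent(Z_{t,k_i}\mid Y_i)
&=\Ent(Y_i\mid Y_{i-1})-\Ent(Y_i\mid Z_{t,k_i},Y_{i-1})\\
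&\ge h_i-h_{i-1}-\log2.
\end{align*}
Averaging over $t$ and setting $k_0=1$, we get
$$\frac{h_i-h_{i-1}-\log2}{k_i}\le\frac{u_{i-1}(k_i)-u_i(k_i)}{k_i}\le\frac{u_{i-1}(k_{i-1})}{k_{i-1}}-\frac{u_i(k_i)}{k_i}.$$
The sum over $i$ is therefore at most $u_0(1)\le(N\log m+h_r)/(N+1)$.
\end{proof}

Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i=1}^r\frac{h_i-h_{i-1}}{k_i}=\sum_{i=1}^{r-1}\Big(\frac1{k_i}-\frac1{k_{i+1}}\Big)h_i+\frac{h_r}{k_r}.
\end{equation}
We may therefore replace $h_1,\dots,h_r$ by lower bounds on the left of~\eqref{eq:entropy}.

\begin{theorem}\label{th:band}
Let $T_1$ be $(m,\kappa,\lambda)$-forgetful on $B$.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,\gamma^*)$ there are $A_0,M_0>0$, depending only on $m,\kappa,\lambda,\gamma$, such that
$$|\Gamma(\eta;X_0,\dots,X_N)|\le A_0\eta^\gamma$$
for all $\eta>0$, all $N\ge M_0\log(3/\eta)$ and all graded families $X_0,\dots,X_N$.
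\item[(ii)] For every graded family $X$, the set $\Gamma_X$ is compact and has Hausdorff dimension zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The condition $\gamma<\gamma^*$ means $\theta\log(1/\gamma)>\log m$. Taking $p+r$ large and $p=\lceil\gamma(p+r)\rceil$, we find integers $p,r\ge1$ with
$$p\ge\gamma(p+r),\qquad \sigma:=\theta\sum_{i=1}^r\frac1{p+i}>\log m.$$
Choose $M_0\ge1/\theta$ with $1/M_0<\sigma-\log m$. For small $\eta$, put
$$K=\frac{\log(1/\eta)}{\theta},\qquad s=\Big\lfloor\frac K{p+r}\Big\rfloor\ge1,\qquad k_i=(p+i)s.$$
Then $k_r\le K\le N$ and $\gamma K\le p(s+1)$. Since $\eta\le\lambda^{k_i}$, we also have $\ell_i\le2(2+\kappa)\lambda^{k_i}$.

Let $\Lambda$ be a maximal subset of $\Gamma(\eta;X_0,\dots,X_N)$ with mutual distances at least $\eta$. Suppose that $\eta\,\#\Lambda\ge\eta^\gamma$, and let $Y$ be uniform on $\Lambda$. An interval of length $\ell_i$ contains at most $2\ell_i/\eta$ points of $\Lambda$, so it has probability at most $2\ell_i\eta^{-\gamma}$. Hence
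$$h_i\ge\theta k_i-\theta\gamma K-\log(8+4\kappa)\ge\theta si-b,\qquad b=\theta p+\log(8+4\kappa).$$
Moreover $h_r\le\log\#\Lambda\le\log(3/\eta)$. Lemma~\ref{lem:entropy} and~\eqref{eq:abel} yield
$$\sigma-\frac{b+r\log2}{s}\le\log m+\frac1{M_0}.$$
This is false when $s$ is large, that is, when $\eta\le\eta_0$ for some $\eta_0\in(0,1)$ depending only on $m,\kappa,\lambda,\gamma$. For such $\eta$, maximality of $\Lambda$ gives $|\Gamma(\eta;X_0,\dots,X_N)|\le2\eta\,\#\Lambda\le2\eta^\gamma$. The constant $A_0=2\eta_0^{-\gamma}$ also covers $\eta>\eta_0$.

(ii) The closure of $\Gamma_X(\eta,N)$ lies in $\Gamma_X(2\eta,N)$, so $\Gamma_X$ is compact. Suppose that its dimension is positive. By Frostman's lemma~\cite[Theorem~8.8]{Mattila}, it carries a probability measure $\nu$ with $\nu(I)\le A|I|^\alpha$ for all intervals $I$, for some $A,\alpha>0$.

Fix $r$, and take $k_i=2^i$ and $\eta=\lambda^{k_r}$. In each dyadic interval of length $\ell_r$ and positive mass, move that mass to one point of $\Gamma_X$ in the interval. Let $Y$ have the resulting law. Each value of $Y_i$ has probability at most $A\ell_i^\alpha$, and $\ell_i\le2(2+\kappa)\lambda^{k_i}$. So $h_i\ge\alpha\theta2^i-b'$, with $b'\ge0$ independent of $i$ and $r$. Lemma~\ref{lem:entropy} applies to this same $Y$ for all $N\ge k_r$. Letting $N\to\infty$ and using~\eqref{eq:abel}, we obtain
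$$\frac{r\alpha\theta}2-b'\le\sum_{i=1}^r\frac{h_i}{2^{i+1}}\le\log m+\log2,$$
which is false for large $r$.
\end{proof}

\section{Exact Synthesis for Safety Specifications}

\subsection{Problem Formulation}

Given a system $T$ and a safe set $O_s\subseteq O$, define an operator on controllers by
$$\Phi\St(q)=\begin{cases}\{l\in\Enab(q):\delta(q,l)\subseteq\dom\St\}&\text{if }H(q)\in O_s,\\ \emptyset&\text{otherwise.}\end{cases}$$

\begin{definition}
A controller $\St$ is a \emph{safety controller} for $O_s$ if $\St\preceq\Phi\St$.
\end{definition}

Equivalently, from $\dom\St$ the closed loop never blocks and its output never leaves $O_s$. Since $\Phi$ is monotone, there is a \emph{maximal} safety controller $\St^*$, and it satisfies $\Phi\St^*=\St^*$. It grows with $O_s$. The classical algorithm for finding it computes the nonincreasing sequence $\Phi^n\Enab$. Our goal is to obtain $\St^*$ exactly.

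The first lemma is a form of~\cite[Theorem~3.6]{Girard}.

\begin{lemma}\label{lem:transfer}
Let $R$ be a $\varphi$-approximate bisimulation relation between $T$ and $T'$. Give these systems safe sets with $E_\varphi(O_s)\subseteq O_s'$, and let $\Phi,\Phi'$ be their operators. If $\St(q)\subseteq\St'(q')$ for all $(q,q')\in R$, then $\Phi\St(q)\subseteq\Phi'\St'(q')$ for all $(q,q')\in R$. The maximal controllers satisfy $\St^*(q)\subseteq\St'^*(q')$ for all $(q,q')\in R$.
\end{lemma}

\begin{proof}
Let $(q,q')\in R$ and $l\in\Phi\St(q)$. Then $H'(q')\in O_s'$ and $l$ is enabled at $q'$. Each $l$-successor of $q'$ is related to a state of $\dom\St$, so it lies in $\dom\St'$. This proves the first claim. Apply it to $\St=\St^*$ and $\St'(q')=\bigcup_{q:(q,q')\in R}\St^*(q)$. We get $\St'\preceq\Phi'\St'$, hence $\St'\preceq\St'^*$.
\end{proof}

The second lemma turns a disagreement between two iterations into a trajectory.

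\begin{lemma}\label{lem:traj}
If $\St\preceq\St'$ and $\Phi^{N+1}\St\ne\Phi^{N+1}\St'$, there is a trajectory with
$$q_t\in\dom\Phi^{N-t}\St'\setminus\dom\Phi^{N-t}\St,\qquad t=0,\dots,N.$$
\end{lemma}

\begin{proof}
The operator $\Phi$ depends only on the domain of its argument, so $q_0$ exists. Given $q_t$ with $t<N$, pick $l\in\Phi^{N-t}\St'(q_t)$. Then $H(q_t)\in O_s$ and all $l$-successors of $q_t$ lie in $\dom\Phi^{N-t-1}\St'$. Since $l\notin\Phi^{N-t}\St(q_t)$, one of them is outside $\dom\Phi^{N-t-1}\St$.
\end{proof}

\subsection{Abstraction-based Controller Synthesis}

Let $T_1\sim_\varepsilon T_2$ with relation $R$. From now on, $\Phi$ and $\St_1^*$ refer to $T_1$ and $O_s$. Let $\St^*_{i,C_\varphi}$ and $\St^*_{i,E_\varphi}$ be the maximal controllers of $T_i$ for $C_\varphi(O_s)$ and $E_\varphi(O_s)$. Our concretization procedure with lookahead $N$ is
\begin{align*}
\lS_0(q_1)&=\bigcup_{q_2\in R(q_1)}\St^*_{2,C_\varepsilon}(q_2),&\lS_N&=\Phi^N\lS_0,\\
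\uS_0(q_1)&=\bigcap_{q_2\in R(q_1)}\St^*_{2,E_\varepsilon}(q_2),&\uS_N&=\Phi^N\uS_0.
\end{align*}
Here $\lS_0$ is Girard's controller. His upper bound has a union in place of the intersection, so it contains $\uS_0$. The following enclosure thus refines~\cite[Theorem~3.7]{Girard} under the same hypotheses.

\begin{proposition}\label{prop:safe}
Let $T_1\sim_\varepsilon T_2$. Each $\lS_N$ is a safety controller for $O_s$. The sequence $\lS_N$ is nondecreasing, the sequence $\uS_N$ is nonincreasing, and
$$\St^*_{1,C_{2\varepsilon}}\preceq\lS_0\preceq\lS_N\preceq\St_1^*\preceq\uS_N\preceq\uS_0\preceq\St^*_{1,E_{2\varepsilon}}.$$
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:transfer} along the list~\eqref{eq:list}, alternating $R$ and its inverse. For $(q_1,q_2)\in R$, we obtain
$$\St^*_{1,C_{2\varepsilon}}(q_1)\subseteq\St^*_{2,C_\varepsilon}(q_2)\subseteq\St_1^*(q_1)\subseteq\St^*_{2,E_\varepsilon}(q_2)\subseteq\St^*_{1,E_{2\varepsilon}}(q_1).$$
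This gives the chain for $N=0$. On $R$ we have $\St^*_{2,C_\varepsilon}(q_2)\subseteq\lS_0(q_1)$ and $\uS_0(q_1)\subseteq\St^*_{2,E_\varepsilon}(q_2)$. The abstract controllers are fixed points, so by Lemma~\ref{lem:transfer} the same inclusions hold for $\Phi\lS_0$ and $\Phi\uS_0$. Thus $\lS_0\preceq\Phi\lS_0$ and $\Phi\uS_0\preceq\uS_0$. All claims follow by applying the monotone operator $\Phi^N$.
\end{proof}

We now state the main result. In it, the controllers at margin $c$ are those defined above for $O_s=O_s^c$.

\begin{theorem}\label{th:safe}
Let $(O_s^c)$ be a graded specification, and let $T_1$ be $(m,\kappa,\lambda)$-forgetful on a set $B\supseteq H_1^{-1}(O_s^{-2})$. Consider the equality
\begin{equation}\label{eq:exact}
\lS_N=\St_1^*=\uS_N.
\end{equation}
\begin{enumerate}
\item[(i)] Let $0<\gamma<\gamma^*$. There are $A,M>0$, depending only on $m,\kappa,\lambda,\gamma$, with the following property. For each $\varepsilon\in(0,1/2]$ there is a set $\Gamma_\varepsilon$ with $|\Gamma_\varepsilon|\le A\varepsilon^\gamma$ such that~\eqref{eq:exact} holds for all $c\in[-1,1]\setminus\Gamma_\varepsilon$, all $T_2\sim_\varepsilon T_1$ and all $N\ge M\log(1/\varepsilon)$.
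\item[(ii)] There is a compact set $\Gamma$ of Hausdorff dimension zero with the following property. For each $c\in[-1,1]\setminus\Gamma$ there are $\varepsilon_0>0$ and $N_0$ such that~\eqref{eq:exact} holds for all $\varepsilon\le\varepsilon_0$, all $T_2\sim_\varepsilon T_1$ and all $N\ge N_0$. Moreover, $\Phi^n\Enab=\St_1^*$ for some finite $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W^c$ be the intersection of $B$ with the domain of the maximal safety controller of $T_1$ for $O_s^c$. For $c\ge-2$ this is the whole domain. Lemma~\ref{lem:transfer}, applied to $R_k$, shows that $W$ is a graded family.

Let $c\in[-1,1]$ and $\varepsilon\le1/2$. We have $O_s^{c+2\varepsilon}\subseteq C_{2\varepsilon}(O_s^c)$ and $E_{2\varepsilon}(O_s^c)\subseteq O_s^{c-2\varepsilon}$. Proposition~\ref{prop:safe} then gives, for every $j$,
$$W^{c+2\varepsilon}\subseteq\dom\lS_j\subseteq\dom\uS_j\subseteq W^{c-2\varepsilon}.$$
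By Lemma~\ref{lem:traj}, for any abstraction and any $\eta\ge2\varepsilon$,
\begin{equation}\label{eq:implies}
c\notin\Gamma_W(\eta,N')\ \Longrightarrow\ \lS_N=\St_1^*=\uS_N\ \text{ for all }N>N'.
\end{equation}
For (i), take $N'=\lceil M_0\log(3/(2\varepsilon))\rceil$ and $\Gamma_\varepsilon=\Gamma_W(2\varepsilon,N')$, and apply Theorem~\ref{th:band}(i). Since $\varepsilon\le1/2$, we have $N'+1\le M\log(1/\varepsilon)$ for a suitable $M$.

For (ii), take $\Gamma=\Gamma_W$ and apply Theorem~\ref{th:band}(ii). If $c\notin\Gamma$, then $c\notin\Gamma_W(\eta,N')$ for some $\eta\in(0,1]$ and some $N'$. By~\eqref{eq:implies}, we may take $\varepsilon_0=\eta/2$ and $N_0=N'+1$.

It remains to prove termination at this margin. Choose $k$ with $\kappa\lambda^k\le\eta$, and put
$$D_j=B\cap\dom\Phi^j\Enab,\qquad G_j=\{w\in\Al^k:B_w\cap D_j\ne\emptyset\}.$$
The sets $G_j$ are nonincreasing, so $G_j=G_{j+1}$ for some $j\le m^k$. Let $Z=\bigcup_{w\in G_j}B_w$. For $w\in G_j$, pick $q\in B_w\cap D_{j+1}$ and $l\in\Phi^{j+1}\Enab(q)$. Since $H_1(q)\in O_s^c$, we have $H_1(B_w)\subseteq O_s^{c-\eta}$. For $a\in\Al_l$ we have $f_a(q)\in B_{w\cdot a}\cap D_j$, hence $f_a(B_w)\subseteq B_{w\cdot a}\subseteq Z$. So $Z$ is the domain of a safety controller for $O_s^{c-\eta}$, and $Z\subseteq W^{c-\eta}$.

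From a state of $D_{k+j}$, one can keep the output in $O_s^c$ during $k$ steps and arrive in $D_j$. The state reached lies in some $B_w$ with $w\in\Al^k$, hence in $Z$. Thus $D_n\subseteq W^{c-\eta}$ for $n=k+m^k$. Suppose that $\Phi^{n+N'+1}\Enab\ne\St_1^*$. Lemma~\ref{lem:traj}, applied to $\St_1^*\preceq\Phi^n\Enab$, gives a trajectory of length $N'$ in $D_n\setminus W^c\subseteq W^{c-\eta}\setminus W^{c+\eta}$. This contradicts $c\notin\Gamma_W(\eta,N')$.
\end{proof}

\subsection{Sharpness}

The next result shows that Theorem~\ref{th:safe}(i) fails for every exponent above $\gamma^*$, even with unbounded lookahead. Taking $c=0$ in it shows that the exceptional set in Theorem~\ref{th:safe}(ii) cannot be dispensed with.

\begin{theorem}\label{th:sharp}
Let $m\ge2$, $0<\lambda<1$ and $\gamma>\gamma^*$. Let $O=\R$ and $O_s^c=[c,\infty)$. There is a deterministic system $T_1$, $(m,1,\lambda)$-forgetful on $Q_1$, with the following property. For a sequence of precisions $\varepsilon\to0$, there are finite abstractions $T_2\sim_\varepsilon T_1$ such that $\lS_N\ne\St_1^*$ for all $N\in\N$ and all $c\in[0,\varepsilon^\gamma]$.
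\end{theorem}

\begin{proof}
Let $L=\Al=\{0,\dots,m-1\}$. Letting $p/(p+r)$ tend to a number between $\gamma^*$ and $\min(\gamma,1)$ as $p\to\infty$, we find integers $p,r\ge1$ and $b\ge3$ with
\begin{equation}\label{eq:rate}
\frac{p+2}{p+r+1}<\gamma,\qquad\theta\sum_{i=1}^r\frac1{p+i}<\Big(1-\frac2b\Big)\log m.
\end{equation}
We first construct periodic input sequences that broadcast a real number. We then build a system in which leaving such a sequence is unsafe.

\emph{The sequences.} Let the \emph{level} $z$ be a large multiple of $b$, and put
$$s=z^2,\qquad K=(p+r+1)s,\qquad\Delta=\tfrac12\lambda^{(p+2)s}.$$
A \emph{frame} of level $z$ is the word $0^z$ followed by $(s-z)/b$ blocks of the form $1v1$, with $v\in L^{b-2}$. Frames have length $s$, and there are $m^{(s-z)(1-2/b)}$ of them. Let $\Pi=(p+r)!$, and let $n$ be the least multiple of $\Pi$ with $2^{-n}\le\lambda^s$. A \emph{message} consists of a residue modulo $\Pi$ and, for each $i=1,\dots,r$, a string of $n/(p+i)$ bits. The logarithm of the number of messages is $\theta s\sum_i1/(p+i)+O(1)$. By~\eqref{eq:rate}, for every large level we can fix an injection from messages to frames.

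Given $y_1,\dots,y_r\in\{0,\dots,2^n-1\}$, cut the $n$ bits of $y_i$ into $p+i$ equal pieces. Let $\omega$ be the bi-infinite concatenation whose $t$-th frame encodes $t\bmod\Pi$ and, for each $i$, the piece of $y_i$ with number $t\bmod(p+i)$. Any $p+i$ consecutive frames determine $y_1,\dots,y_i$. Put
$$g(\omega)=\Delta\sum_{i=1}^ry_i2^{-ni}\in[0,\Delta).$$
Let $\Omega$ be the set of these sequences, over all large levels.

We claim that if $\omega\in\Omega$ has level $z$ and shares a factor (a block of consecutive letters) of length $k$ with $\omega'\in\Omega\setminus\{\omega\}$, then
\begin{equation}\label{eq:factor}
k<K\qquad\text{and}\qquad|g(\omega)-g(\omega')|\le\tfrac12\lambda^{k+1}.
\end{equation}
For $j\ge1$, a factor of $\omega$ of length at least $(j+1)s$ contains $j$ consecutive frames preceded by a $1$. The word $10^z1$ occurs only in sequences of level $z$, and only with its zeros at the start of a frame. So if $k\ge(j+1)s$, then $\omega'$ has level $z$ and shares $j$ consecutive frames with $\omega$. Taking $j=p+r$ gives $k<K$.

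If the levels differ, let $s_0,\Delta_0$ be the parameters of the lower one. Then $k<2s_0$, and $|g(\omega)-g(\omega')|\le\Delta_0\le\frac12\lambda^{k+1}$. If the levels agree, let $i\ge0$ be least with $k<(p+i+2)s$. Then $i<r$ and the digits $y_1,\dots,y_i$ agree, so
$$|g(\omega)-g(\omega')|\le\Delta2^{-ni}\le\tfrac12\lambda^{(p+i+2)s}\le\tfrac12\lambda^{k+1}.$$
This proves~\eqref{eq:factor}.

\emph{The system.} Let $Q_1$ be the set of left-infinite words over $L$, and let $f_l(q)=ql$. Let $k(q,\omega)\in\N\cup\{\infty\}$ be the supremum of the lengths of the suffixes of $q$ that are factors of $\omega$. With $\lambda^\infty=0$, define
$$H_1(q)=\sup_{\omega\in\Omega}\big(g(\omega)-\lambda^{k(q,\omega)}\big).$$
If $q$ and $q'$ have the same last $k$ letters, then $k(q,\omega)$ and $k(q',\omega)$ are equal or are both at least $k$. Hence $|H_1(q)-H_1(q')|\le\lambda^k$, and $T_1$ is $(m,1,\lambda)$-forgetful on $Q_1$.

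Fix a level and let $\varepsilon=\lambda^K$. Define $T_2$ by $Q_2=L^K$, $\delta_2(w,l)=\{w\cdot l\}$ and $H_2(w)=H_1(\cdots00w)$. Relating each $q$ to its last $K$ letters gives $T_1\sim_\varepsilon T_2$.

\emph{The gap.} Let $c\in[0,\Delta/2]$. At this level the values of $g$ are all the multiples of $\Delta2^{-nr}$ in $[0,\Delta)$, and $\Delta2^{-nr}<\varepsilon/2$. So some $\omega$ of this level satisfies $c\le g(\omega)<c+\varepsilon/2$. Let $Z=\{q:k(q,\omega)\ge K\}$.

Take $q\in Z$, $l\in L$ and $\omega'\ne\omega$, and put $k=k(q,\omega')$. The suffix of $q$ of length $\min(k,K)$ is a factor of both sequences, so~\eqref{eq:factor} holds for this $k$. Also $k(ql,\omega')\le k+1$. Hence, for $q'=q$ and for $q'=ql$,
$$g(\omega')-\lambda^{k(q',\omega')}\le g(\omega)-\tfrac12\lambda^{k+1}\le g(\omega)-\varepsilon/2.$$
It follows that $H_1\le g(\omega)<c+\varepsilon$ on $Z$. It also follows that $H_1(ql)\le g(\omega)-\varepsilon/2<c$ whenever $q\in Z$ and $ql\notin Z$.

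Membership in $Z$ depends only on the last $K$ letters, and $C_\varepsilon(O_s^c)=[c+\varepsilon,\infty)$. Thus $\dom\lS_0$ misses $Z$. Every successor of a state of $Z$ is in $Z$ or is unsafe, so by induction $\dom\lS_N$ misses $Z$ for all $N$. However, the left-infinite prefixes of $\omega$ form an infinite trajectory in $Z$ along which $H_1\ge g(\omega)\ge c$. They lie in $\dom\St_1^*$, so $\lS_N\ne\St_1^*$. Finally, $\Delta/2=\frac14\varepsilon^{(p+2)/(p+r+1)}\ge\varepsilon^\gamma$ at all large levels, by~\eqref{eq:rate}.
\end{proof}

\begin{remark}
The alphabet must be finite. Take $Q_1=[-2,2]^2$, $L=[-2,2]$, $f_l(x_1,x_2)=(x_2,l)$, $H_1(x)=2x_1-x_2$ and $O_s^c=[c,\infty)$. This system forgets its initial state in two steps. A state is safe if and only if $x_2-c\le2(x_1-c)$. For any $c\in[-1,1]$ and small $\varphi>0$, the state $(c-\varphi,c-2\varphi)$ can be kept safe for about $\log_2(1/\varphi)$ steps, but not forever. So the classical iteration terminates at no margin in $[-1,1]$.
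\end{remark}

\section{Exact Synthesis for Reachability Specifications}

\subsection{Problem Formulation}

Let $T$ be non-blocking, with a safe set $O_s$ and a target $O_t\subseteq O_s$.

\begin{definition}
Let $\St$ be a controller with $\dom\St=Q$. Its \emph{entry time} $J_\St(q)$ is the least $n$ such that, on every closed-loop trajectory of length $n$ from $q$, the output visits $O_t$ and stays in $O_s$ until then. It is $\infty$ if there is no such $n$. The \emph{value function} is $J^*=\inf_\St J_\St$, and $\St$ is \emph{time-optimal} if $J_\St=J^*$.
\end{definition}

For $U:Q\to\N\cup\{\infty\}$, define
$$\Psi U(q)=\begin{cases}0&\text{if }H(q)\in O_t,\\ 1+\min_{l\in\Enab(q)}\sup_{q'\in\delta(q,l)}U(q')&\text{if }H(q)\in O_s\setminus O_t,\\ \infty&\text{otherwise.}\end{cases}$$
We use standard facts of dynamic programming~\cite{Bertsekas,Tabuada}. The operator $\Psi$ is monotone and $\Psi J^*=J^*$. The value iterate $\Psi^{n+1}(\infty)$ equals $J^*$ where $J^*\le n$, and $\infty$ elsewhere. Enlarging $O_s$ and $O_t$ can only decrease $J^*$. The next lemma is a form of~\cite[Theorem~4.4]{Girard}.

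\begin{lemma}\label{lem:transfer2}
Let $R$ be a $\varphi$-approximate bisimulation relation between non-blocking systems $T$ and $T'$, whose specifications satisfy $E_\varphi(O_s)\subseteq O_s'$ and $E_\varphi(O_t)\subseteq O_t'$. If $U'(q')\le U(q)$ for all $(q,q')\in R$, then $\Psi'U'(q')\le\Psi U(q)$ for all $(q,q')\in R$. In particular, $J'^*(q')\le J^*(q)$ for all $(q,q')\in R$.
\end{lemma}

\begin{proof}
If $\Psi U(q)=0$, then $H'(q')\in O_t'$. If $0<\Psi U(q)<\infty$, then $H'(q')\in O_s'$; let $l$ attain the minimum at $q$. Each $l$-successor of $q'$ is related to an $l$-successor of $q$, so $U'\le\Psi U(q)-1$ there. The last claim follows by iterating from $U=U'=\infty$.
\end{proof}

\subsection{Abstraction-based Controller Synthesis}

Let $T_1\sim_\varepsilon T_2$ be non-blocking. From now on, $\Psi$ and $J_1^*$ refer to $T_1$ and $(O_s,O_t)$. Let $J^*_{i,C_\varphi}$ and $J^*_{i,E_\varphi}$ be the value functions of $T_i$ with both sets contracted, respectively expanded, by $\varphi$. Define
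\begin{align*}
\uJ_0(q_1)&=\min_{q_2\in R(q_1)}J^*_{2,C_\varepsilon}(q_2),&\uJ_N&=\Psi^N\uJ_0,\\
\lJ_0(q_1)&=\sup_{q_2\in R(q_1)}J^*_{2,E_\varepsilon}(q_2),&\lJ_N&=\Psi^N\lJ_0.
\end{align*}
The function $\uJ_0$ is the entry time guaranteed in~\cite[Theorem~4.4]{Girard}. For $N\ge1$, let $\St_N(q)$ be the set of enabled actions $l$ that minimize $\sup_{q'\in\delta_1(q,l)}\uJ_{N-1}(q')$.

\begin{proposition}\label{prop:reach}
Let $T_1\sim_\varepsilon T_2$ be non-blocking. For all $N\ge1$,
$$J^*_{1,E_{2\varepsilon}}\le\lJ_0\le\lJ_N\le J_1^*\le J_{\St_N}\le\uJ_N\le\uJ_0\le J^*_{1,C_{2\varepsilon}}.$$
\end{proposition}

\begin{proof}
Lemma~\ref{lem:transfer2} and~\eqref{eq:list} give, for $(q_1,q_2)\in R$,
$$J^*_{1,E_{2\varepsilon}}(q_1)\le J^*_{2,E_\varepsilon}(q_2)\le J_1^*(q_1)\le J^*_{2,C_\varepsilon}(q_2)\le J^*_{1,C_{2\varepsilon}}(q_1).$$
On $R$ we have $\uJ_0(q_1)\le J^*_{2,C_\varepsilon}(q_2)$ and $J^*_{2,E_\varepsilon}(q_2)\le\lJ_0(q_1)$. Applying the same lemma to these inequalities gives $\Psi\uJ_0\le\uJ_0$ and $\lJ_0\le\Psi\lJ_0$. By monotonicity of $\Psi$ and the definition of $J_1^*$, only $J_{\St_N}\le\uJ_N$ remains to be shown.

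If $\uJ_N(q)=0$, then $H_1(q)\in O_t$. If $0<\uJ_N(q)<\infty$, then $H_1(q)\in O_s$, and each closed-loop successor $q'$ satisfies $\uJ_N(q')\le\uJ_{N-1}(q')\le\uJ_N(q)-1$. We conclude by induction on $\uJ_N(q)$.
\end{proof}

Now let $(O_s^c)$ and $(O_t^c)$ be graded specifications with $O_t^c\subseteq O_s^c$, and let $J^c$ be the value function of $T_1$ at margin $c$. Entry times are not bounded a priori. The next lemma bounds them at the price of a small loss of margin.

\begin{lemma}\label{lem:horizon}
Let $T_1$ be $(m,\kappa,\lambda)$-forgetful on $B$, and let $k\in\N$. If $q\in B$ and $J^c(q)<\infty$, then $J^{c-\kappa\lambda^k}(q)\le k+m^k$.
\end{lemma}

\begin{proof}
Put $c'=c-\kappa\lambda^k$. For $w\in\Al^k$, let $\rho(w)=\min_{B_w}J^c$, and let $e(w)$ be the number of $v\in\Al^k$ with $\rho(v)<\rho(w)$. We show by induction on $\rho(w)<\infty$ that $J^{c'}\le e(w)$ on $B_w$.

Let $x\in B_w$ attain $\rho(w)$. If $\rho(w)=0$, then $H_1(B_w)\subseteq O_t^{c'}$. Otherwise $H_1(B_w)\subseteq O_s^{c'}$; let $l$ be an optimal action at $x$. For $a\in\Al_l$ we have $\rho(w\cdot a)\le J^c(f_a(x))<\rho(w)$. So $J^{c'}\le e(w\cdot a)\le e(w)-1$ on $f_a(B_w)$, which completes the induction.

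From $q$, use actions that are optimal at margin $c$ for $k$ steps. Either the target is reached, or we arrive safely in some $B_w$ with $\rho(w)<\infty$. There, $J^{c'}\le e(w)\le m^k$.
\end{proof}

\begin{theorem}\label{th:reach}
Let $(O_s^c)$ and $(O_t^c)$ be graded specifications with $O_t^c\subseteq O_s^c$. Let $T_1$ be $(m,\kappa,\lambda)$-forgetful on a set $B\supseteq H_1^{-1}(O_s^{-2})$. Consider, at margin $c$, the equality
\begin{equation}\label{eq:exact2}
\lJ_N=J_1^*=J_{\St_N}=\uJ_N.
\end{equation}
\begin{enumerate}
\item[(i)] Let $0<\gamma<\gamma^*$ and $\gamma'=\theta\gamma^2/(\theta\gamma+\log m)$. There are $A,M>0$, depending only on $m,\kappa,\lambda,\gamma$, with the following property. For each $\varepsilon\in(0,1/2]$ there is a set $\Gamma_\varepsilon$ with $|\Gamma_\varepsilon|\le A\varepsilon^{\gamma'}$ such that~\eqref{eq:exact2} holds for all $c\in[-1,1]\setminus\Gamma_\varepsilon$, all $T_2\sim_\varepsilon T_1$ and all $N\ge M\log(1/\varepsilon)$.
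\item[(ii)] There is a compact set $\Gamma$ of Hausdorff dimension zero with the following property. For each $c\in[-1,1]\setminus\Gamma$ there are $\varepsilon_0>0$ and $N_0$ such that~\eqref{eq:exact2} holds for all $\varepsilon\le\varepsilon_0$, all $T_2\sim_\varepsilon T_1$ and all $N\ge N_0$. Moreover, the finite values of $J_1^*$ are bounded, so value iteration on $T_1$ terminates.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_n^c=\{q\in B:J^c(q)\le n\}$ and $V^c=\bigcup_nV_n^c$. By Lemma~\ref{lem:transfer2}, applied to $R_k$, each $V_n$ is a graded family, and so is $V$. By Proposition~\ref{prop:reach}, if $\lJ_N=\uJ_N$ for some $N\ge1$, then~\eqref{eq:exact2} holds for that $N$ and all larger ones.

Let $c\in[-1,1]$ and $\varepsilon\le1/2$, and suppose that $\lJ_N(q_0)=n<\uJ_N(q_0)$ for some $q_0$. We construct a trajectory with
$$\lJ_{N-t}(q_t)\le n-t<\uJ_{N-t}(q_t),\qquad t=0,\dots,N.$$
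Given $q_t$ with $t<N$, the two values differ, so $H_1(q_t)\in O_s^c\setminus O_t^c$. Let $l$ attain the minimum defining $\lJ_{N-t}(q_t)$. All $l$-successors satisfy $\lJ_{N-t-1}\le n-t-1$, and at least one satisfies $\uJ_{N-t-1}>n-t-1$. We take it as $q_{t+1}$.

The inequality at $t=N$ shows that $n\ge N$. By Proposition~\ref{prop:reach}, $J^{c-2\varepsilon}\le\lJ_j\le\uJ_j\le J^{c+2\varepsilon}$ for all $j$. States where $J^{c-2\varepsilon}$ is finite lie in $B$. Hence
\begin{equation}\label{eq:short}
q_t\in V_{n-t}^{c-2\varepsilon}\setminus V_{n-t}^{c+2\varepsilon},\qquad t=0,\dots,N.
\end{equation}
For $k\in\N$, put $\bar n=k+m^k$. If $\eta\ge2\varepsilon+\kappa\lambda^k$, Lemma~\ref{lem:horizon} gives $V^{c+\eta}\subseteq V_{\bar n}^{c+2\varepsilon}$, and therefore
\begin{equation}\label{eq:long}
q_t\in V^{c-\eta}\setminus V^{c+\eta}\qquad\text{whenever }n-t\ge\bar n.
\end{equation}

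For (i), take
$$N=\Big\lceil M_0\log\frac3{2\varepsilon}\Big\rceil,\qquad k=\Big\lfloor\frac{\gamma\log(1/\varepsilon)}{\theta\gamma+\log m}\Big\rfloor,\qquad\eta=2\varepsilon+\kappa\lambda^k.$$
Use~\eqref{eq:long} if $n\ge N+\bar n$, and~\eqref{eq:short} otherwise. We see that $\lJ_N\ne\uJ_N$ is possible only if $c$ belongs to
$$\Gamma_\varepsilon=\Gamma_V(\eta,N)\cup\bigcup_{n=N}^{N+\bar n-1}\Gamma(2\varepsilon;V_n,V_{n-1},\dots,V_{n-N}).$$
By Theorem~\ref{th:band}(i), $|\Gamma_\varepsilon|\le A_0\eta^\gamma+2m^kA_0(2\varepsilon)^\gamma$. Our choice of $k$ gives $m^k\varepsilon^\gamma\le\varepsilon^{\gamma'}$ and $\lambda^{k\gamma}\le\lambda^{-\gamma}\varepsilon^{\gamma'}$. As $\gamma'\le\gamma<1$, this proves (i).

For (ii), take $\Gamma=\Gamma_V$ and apply Theorem~\ref{th:band}(ii). If $c\notin\Gamma$, then $c\notin\Gamma_V(\eta,N')$ for some $\eta\in(0,1]$ and some $N'$. Choose $k$ with $\kappa\lambda^k\le\eta/2$, and set $\varepsilon_0=\eta/4$ and $N_0=N'+\bar n$. If $\varepsilon\le\varepsilon_0$ and $\lJ_{N_0}\ne\uJ_{N_0}$, then $n\ge N_0$. So~\eqref{eq:long} holds for all $t\le N'$, a contradiction.

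Finally, suppose that $N_0<J^c(q_0)<\infty$. Since $\Psi J^c=J^c$, there is a trajectory with $J^c(q_t)=J^c(q_0)-t>\bar n$ for $t\le N'$. By Lemma~\ref{lem:horizon} it lies in $V^c\setminus V^{c+\eta}$, which again contradicts $c\notin\Gamma_V(\eta,N')$.
\end{proof}

\section{Application to Switching Controller Design}

Consider a switched system on $\R^n$ with $m\ge2$ modes, sampled with period $\tau$. Let $f_l$ be the time-$\tau$ flow of mode $l$. Let $T_1$ have transitions $\delta_1(x,l)=\{f_l(x)\}$, the identity as output map, and the Euclidean metric. Assume exponential incremental stability: for some $\mu\ge1$ and $\lambda\in(0,1)$,
\begin{equation}\label{eq:inc}
\|f_w(x)-f_w(y)\|\le\mu\lambda^k\|x-y\|\qquad\text{for all }x,y\in\R^n,\ k\in\N,\ w\in L^k.
\end{equation}
This holds with $\lambda=e^{-\alpha\tau}$ if all modes contract a common quadratic norm at rate $\alpha>0$. The boost DC-DC converter studied in~\cite{GPT,Girard} is of this kind. For such systems, \cite{GPT} constructs grid abstractions of any precision.

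\begin{corollary}
Assume~\eqref{eq:inc}, and let $O_t^c\subseteq O_s^c$ be graded specifications with $O_s^{-2}$ bounded. Then Theorems~\ref{th:safe} and~\ref{th:reach} apply. Suppose also that the modes are affine and that
$$O_s^c=\{x:v_i^\top x\le b_i-c,\ i=1,\dots,r\},\qquad\|v_i\|=1.$$
Then, for all $c\in[-1,1]$ outside a compact set of Hausdorff dimension zero, the maximal controlled invariant subset of $O_s^c$ is a finite union of polytopes.
\end{corollary}

\begin{proof}
For $w\in L^k$ we have
$$f_w(0)=\sum_{j=1}^k\big(f_{w_{j+1}\cdots w_k}(f_{w_j}(0))-f_{w_{j+1}\cdots w_k}(0)\big),$$
so $\|f_w(0)\|\le\mu\max_l\|f_l(0)\|/(1-\lambda)$. By~\eqref{eq:inc}, the set $B=\bigcup_wf_w(O_s^{-2})$ is bounded. It is invariant under all modes, and $T_1$ is $(m,\kappa,\lambda)$-forgetful on it for any $\kappa>\mu\diam B$.

The maximal controlled invariant set is $\dom\St_1^*$. By Theorem~\ref{th:safe}(ii), for $c\notin\Gamma$ there is a finite $N$ such that it equals
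$$\dom\Phi^{N+1}\Enab=\bigcup_{w\in L^N}\ \bigcap_{t=0}^Nf_{w_1\cdots w_t}^{-1}(O_s^c).$$
For affine modes, each intersection is a polytope.
\end{proof}

To evaluate $\lS_N(x)$, one simulates the $m^N$ mode sequences from $x$. A first mode is allowed if some sequence starting with it stays safe and ends in $\dom\lS_0$. With $N=\lceil M\log(1/\varepsilon)\rceil$, the number of sequences is polynomial in $1/\varepsilon$. Suppose that the safe set is contracted by a margin drawn uniformly from $[0,\rho]$, where $0<\rho\le1$. The resulting controller is always safe. With probability at least $1-A\varepsilon^\gamma/\rho$, it is exactly the maximal controller for the contracted set.

Exactness has a price. Unlike $\lS_0$, the controller $\lS_N$ uses the concrete model when it is evaluated. Also, $\gamma^*=m^{-1/(\alpha\tau)}$ is very small when $\alpha\tau$ is small, so the worst-case measure bound is weak for fast sampling. Part (ii) of each theorem holds for every sampling period.

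\section{Conclusion}

For systems driven by finitely many maps with exponential forgetting, an approximately bisimilar abstraction and a finite lookahead give the exact maximal safety controller, and an exact time-optimal controller, at all margins outside a set of Hausdorff dimension zero. A logarithmic lookahead suffices outside a set of polynomially small measure, and for safety the critical exponent of the procedure is $\gamma^*$. We have not settled the endpoint $\gamma=\gamma^*$, and we do not claim that the exponent for reachability is optimal.

\end{document}
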